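\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Nonconstant $C^1$ Local Minimizers of Autonomous Mechanical Actions
with a Caputo Derivative Exist Only for Systems and Orders Above One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lazo and Torres derived an Euler--Lagrange equation with only Caputo derivatives for minimizers of class $C^1$, with applications to physics in view. We ask when such minimizers exist, for fixed endpoints and order $0<\alpha<1$. Among the Lagrangians $\frac12|v|^2-U(y)$ with $U\in C^2(\R^d)$, some potential admits a nonconstant $C^1$ local minimizer if and only if $d\ge2$ and $\alpha>1/2$. In all other cases, every nonconstant local minimizer with continuous Caputo derivative leaves its initial point exactly like $x^\alpha$. For convex autonomous $C^2$ Lagrangians with $L_{vv}>0$, the condition is $\alpha>1/2$ in every dimension. For general autonomous $C^2$ Lagrangians with $L_{vv}>0$, nonconstant local minimizers of any finite smoothness occur at every order $\alpha$, but none is of class $C^\infty$ on the closed interval.
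\end{abstract}

\section{Introduction}

Fractional derivatives entered the least action principle with Riewe's treatment of nonconservative forces \cite{Riewe}. The basic problem is to minimize
\begin{equation}\label{J}
J[y]=\int_0^T L\left(x,y,{_0^CD}_x^\alpha y\right)dx,\qquad y(0)=y_0,\quad y(T)=y_T,
\end{equation}
where $0<\alpha<1$ and $y$ takes values in $\R^d$. We write $v$ for the last argument of $L$. For $d=1$, Lazo and Torres \cite{LT} used a fractional DuBois--Reymond lemma to show that, if $L\in C^2$, a solution $y\in C^1([0,T])$ satisfies
\begin{equation}\label{LT}
L_y+{_x^CD}_T^\alpha L_v=0
\end{equation}
and the extra condition $L_v=0$ at $x=T$. They recommend \eqref{LT} for physics because it goes with regular boundary conditions.

Later work concentrated on deriving necessary conditions in larger classes \cite{BI,BF,Ferreira,YYM}. Ferreira \cite{Ferreira} noticed that the test function used in \cite{LT} need not be differentiable. He also showed that the free particle with $y_0\ne y_T$ has no minimizer with continuous Caputo derivative. That obstruction concerns one Lagrangian. It leaves open whether a suitable potential and suitable boundary values produce a $C^1$ solution.

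For initial value problems, smoothness at the initial time is known to be very restrictive \cite{Diethelm,Stynes}. For instance, a $C^1$ solution of ${_0^CD}_x^\alpha y=F(y)$ has $F(y_0)=0$, and so is constant when $F$ is Lipschitz. This argument is not available for \eqref{J}. There the initial value of the Caputo derivative depends on the whole trajectory, and it can vanish by cancellation.

We settle the question for three classes of autonomous Lagrangians $L\in C^2(\R^{2d})$ with $L_{vv}$ positive definite.
\begin{enumerate}
\item[(A)] Among the \emph{mechanical} Lagrangians $\frac12|v|^2-U(y)$, a nonconstant $C^1$ local minimizer exists if and only if $d\ge2$ and $\alpha>1/2$ (Theorems~\ref{mech} and \ref{planar}). In the scalar setting of \cite{LT}, the hypothesis $y\in C^1$ therefore admits only constants, whatever the potential and the boundary values.
\item[(B)] Among \emph{convex} Lagrangians, a nonconstant $C^1$ minimizer exists if and only if $\alpha>1/2$, and it is never of class $C^2$ (Theorem~\ref{convex}).
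\item[(C)] In \emph{general}, nonconstant $C^k$ local minimizers exist for all $\alpha$ and $k$, already for $d=1$, but no nonconstant extremal is of class $C^\infty$ (Theorems~\ref{never} and \ref{finite}).
\end{enumerate}
Smoothness always refers to the closed interval. The negative statements cover local and global minimizers. The examples in (A) and (C) are strict local minimizers, and we do not claim that they are global. The results restrict the class in which \eqref{LT} was derived, and do not dispute the equation itself.

For mechanical Lagrangians, the Euler--Lagrange equation is a semilinear equation for the fractional Laplacian. In that language, Theorem~\ref{mech} is a Hopf lemma in which stability replaces the local sign conditions of \cite{DSV,FW}, and Theorem~\ref{planar} shows exactly when it fails. The closest precedent for Theorem~\ref{never} is the boundary asymptotics of De Luca, Felli and Vita \cite{DFV} for $(-\Delta)^su=hu$. Our theorem is one-dimensional, but it covers systems that are nonlinear in the fractional derivative.

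Several tools are borrowed. Testing stability with a dilation is Derrick's idea \cite{Derrick}; see \cite{RS} for the fractional Pohozaev identity. Testing it with the derivative of the solution is classical \cite{CH}. We also use the ground state identity of \cite{FLS} and a Carleman estimate with power weights, in the tradition of \cite{JK,Ruland}.

Section~\ref{s2} collects the preliminaries. Section~\ref{s3} proves the negative part of (A), and (B). Section~\ref{s4} constructs the example for (A), Section~\ref{s5} proves (C), and Section~\ref{s6} concludes.

\section{The Fractional Calculus}\label{s2}

The letters $c$ and $C$ denote positive constants. We abbreviate the Riemann--Liouville integrals by
$$
Ig(x)=\frac1{\Gamma(\alpha)}\int_0^x(x-t)^{\alpha-1}g(t)\,dt,\qquad
I^*g(x)=\frac1{\Gamma(\alpha)}\int_x^T(t-x)^{\alpha-1}g(t)\,dt,
$$
and put $\kappa(x)=(T-x)^{\alpha-1}/\Gamma(\alpha)$. We use the following standard facts \cite{SKM}. The operators $I$ and $I^*$ are injective, adjoint to each other and compact on $L_2$. They map $L_r$ into $L_s$ if $1/r-1/s<\alpha$, and $L_\infty$ into $C^{0,\alpha}$. For $\alpha>1/2$ they map $L_2$ into $C^{0,\alpha-1/2}$. They preserve absolute continuity, and for absolutely continuous $g$,
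\begin{gather}
(Ig)'=Ig'+g(0)\frac{x^{\alpha-1}}{\Gamma(\alpha)},\qquad (I^*g)'=I^*g'-g(T)\kappa,\label{tr}\\
x(Ig)'=I(xg'+\alpha g),\qquad (x-T)(I^*g)'=I^*\big((x-T)g'+\alpha g\big).\label{dil}
\end{gather}

\begin{definition}[Admissible functions and minimizers]
A function $y$ is admissible if $y=y_0+Iv$ with $v\in C([0,T])$. Its Caputo derivative is then $Dy=v$. It is a local minimizer if $J[y+\eta]\ge J[y]$ for all admissible $\eta$ with $\eta(0)=\eta(T)=0$ and $\|D\eta\|_\infty$ small. It is an extremal if the first variation of $J$ vanishes on $C_c^\infty(]0,T[)$, and a stable extremal if the second variation is also nonnegative there.
\end{definition}

A function $y\in C^1([0,T])$ is admissible, with $v={_0J}_x^{1-\alpha}y'$ (the integral of order $1-\alpha$). Hence $v(0)=0$. Local minimizers are stable extremals, and this remains true if one minimizes only within $C^1$, as in \cite{LT}. Along $y$ we write $p=L_v(x,y,v)$ and $q=L_y(x,y,v)$.

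Let $E=I(L_2)$, with $D(Iw)=w$ and $\|\eta\|_E=\|D\eta\|_2$. The next lemma is known \cite{BI,Ferreira,LT}; we prove the form we need.

\begin{lemma}[DuBois--Reymond]\label{dbr}
An admissible $y$ is an extremal if and only if
\begin{equation}\label{EL}
p=-I^*q.
\end{equation}
The closure of $C_c^\infty(]0,T[)$ in $E$ is $E$ if $\alpha\le1/2$, and is $E_0=\{\eta\in E:\eta(T)=0\}$ if $\alpha>1/2$.
\end{lemma}

\begin{proof}
Suppose that $g\in L_1$ and $\int g\cdot D\eta=0$ for all $\eta\in C_c^\infty$. By Fubini's theorem, the right integral of $g$ of order $1-\alpha$ annihilates every $\eta'$, so it is constant. The same integral of $\kappa$ equals $1$. Hence $g=K\kappa$ with $K\in\R^d$.

The first variation is $\int(p+I^*q)\cdot D\eta$, and $p+I^*q$ is bounded. This gives \eqref{EL}. For the closure, note that $\kappa\in L_2$ exactly when $\alpha>1/2$, and that $\int\kappa D\eta=\eta(T)$ in that case.
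\end{proof}

\begin{lemma}\label{reg}
Let $L\in C^2(\R^{2d})$ be autonomous with $L_{vv}>0$. Along an extremal, $y$ and $v$ are absolutely continuous.
\end{lemma}

\begin{proof}
On compact sets,
\begin{equation}\label{inv}
|v_1-v_2|\le C\big(|L_v(y_1,v_1)-L_v(y_2,v_2)|+|y_1-y_2|\big).
\end{equation}
For $0\le s<1$, let $N^s$ consist of the bounded functions on $[0,T]$ whose extension by zero satisfies $\|\Delta_hg\|_{L_1(\R)}\le Ch^s$ for $0<h<1$, where $\Delta_hg=g(\cdot+h)-g$.

On $[0,T]$, each of $I$ and $I^*$ is convolution with a compactly supported kernel $k$ such that $\|\Delta_hk\|_1\le Ch^\alpha$. If $g\in N^s$, then $\|\Delta_h^2(k*g)\|_1\le Ch^{s+\alpha}$, so $k*g$ lies in the Besov space $B^{s+\alpha}_{1,\infty}(\R)$. This space is described by first differences if $s+\alpha<1$, and is contained in $W^{1,1}$ if $s+\alpha>1$ \cite{Triebel}.

If $v\in N^s$ and $s+\alpha<1$, it follows that $y\in N^{s+\alpha}$ and $q\in N^s$. Then $p\in N^{s+\alpha}$ by \eqref{EL}, and $v\in N^{s+\alpha}$ by \eqref{inv}. If $s+\alpha>1$, the same steps give absolute continuity. Start at $s=0$ and iterate, lowering $s$ slightly if $s+\alpha=1$.
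\end{proof}

Let $\Lambda=(-d^2/dx^2)^\alpha$ on $\R$, and let
$$
[\zeta]^2=c_\alpha\iint_{\R^2}\frac{|\zeta(x)-\zeta(t)|^2}{|x-t|^{1+2\alpha}}\,dx\,dt,
$$
normalized so that $[\zeta]^2=\int\zeta\cdot\Lambda\zeta$ on $C_c^\infty$. For $\eta=Iw\in E$, extend $w$ by zero and put $\tilde\eta=w*x_+^{\alpha-1}/\Gamma(\alpha)$ on $\R$.

\begin{lemma}\label{gag}
One has $\|\eta\|_E=[\tilde\eta]$. If $\zeta\in H^\alpha(\R)$ vanishes on $]-\infty,0[$, then its restriction to $[0,T]$ belongs to $E$ and has norm at most $[\zeta]$.
\end{lemma}

\begin{proof}
The function $\Delta_h\tilde\eta$ is obtained from $w$ by the Fourier multiplier $(e^{ih\xi}-1)(i\xi)^{-\alpha}$, so the equality follows from Plancherel's theorem. For $\zeta\in C_c^\infty(]0,\infty[)$ the same theorem gives $\int_0^T|D\zeta|^2\le\int_0^\infty|D\zeta|^2=[\zeta]^2$. The general case follows by density.
\end{proof}

\section{Mechanical and Convex Lagrangians}\label{s3}

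We first record how translations and dilations act when $v(0)=0$.

\begin{lemma}\label{sym}
Let $f$ be absolutely continuous, let $v=I^*f$, and suppose that $v(0)=0$. Put $z=(Iv)'$ and $w=(x-T)v'+\alpha v$. Then
\begin{gather}
z=Iv',\qquad v'=I^*f'-f(T)\kappa,\label{z}\\
(x-T)z=Iw,\qquad w=I^*\big((x-T)f'+2\alpha f\big),\qquad
\int_0^Tf\cdot Iw=\Big(\alpha-\frac12\Big)\|v\|_2^2.\label{w}
\end{gather}
\end{lemma}

\begin{proof}
The first four identities follow from \eqref{tr} and \eqref{dil}. For the last one, write $\int f\cdot Iw=\int v\cdot w$ and integrate $(x-T)v\cdot v'$ by parts.
\end{proof}

\begin{theorem}[The singularity at the initial point]\label{mech}
Let $L=\frac12|v|^2-U(y)$ with $U\in C^2(\R^d)$, and suppose that $d=1$ or $\alpha\le1/2$. Then every nonconstant stable extremal satisfies
$$
\lim_{x\to0^+}\frac{y(x)-y_0}{x^\alpha}=\frac{v(0)}{\Gamma(1+\alpha)}\ne0 .
$$
In particular, every $C^1$ local minimizer is constant.
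\end{theorem}

\begin{proof}
The value of the limit follows from the continuity of $v$. Suppose that $v(0)=0$ and $v\not\equiv0$. Put $f=\nabla U(y)$ and $V=\nabla^2U(y)$. Then $v=I^*f$ by \eqref{EL}. By Lemma~\ref{reg}, Lemma~\ref{sym} applies, with $z=y'$ and $f'=Vz$. The second variation is $Q(\eta)=Q(\eta,\eta)$, where
$$
Q(\eta,\xi)=\int_0^T\big(D\eta\cdot D\xi-V\eta\cdot\xi\big)dx .
$$

\emph{Case $\alpha\le1/2$.} By Lemma~\ref{dbr}, $Q\ge0$ on all of $E$. The function $\eta=(x-T)z\in L_1$ satisfies $\eta=Iw$ and $w=I^*(V\eta+2\alpha f)$. Each application of $I$ or $I^*$ improves integrability by a fixed amount, so $w$ is bounded and $\eta\in E$. By \eqref{w},
$$
Q(\eta,\xi)=2\alpha\int_0^Tf\cdot\xi\quad(\xi\in E),\qquad Q(\eta)=\alpha(2\alpha-1)\|v\|_2^2 .
$$
For $\alpha<1/2$ this contradicts $Q\ge0$. For $\alpha=1/2$ we get $Q(\eta)=0$, so $Q(\eta,\cdot)=0$ by the Cauchy--Schwarz inequality. Then $f=0$ and $v=0$, again a contradiction.

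\emph{Case $d=1$, $\alpha>1/2$.} Now $Q\ge0$ on $E_0$. By \eqref{z}, $v'\in L_2$. Thus $z\in E$ is continuous, and $Q(z,\xi)=0$ for all $\xi\in E_0$. Since
$$
\int_0^T(T-t)^{-\alpha}z(t)\,dt=\Gamma(1-\alpha)\,v(T)=0
$$
and $z\not\equiv0$, the function $z$ takes both signs.

Because $\int_0^Tv'=0$, we have $\tilde z(x)=O(x^{\alpha-2})$ at infinity, so $\tilde z\in H^\alpha(\R)$. Lemma~\ref{gag} gives $|z|\in E$ and
$$
\big\|\,|z|\,\big\|_E\le\big[\,|\tilde z|\,\big]<[\tilde z]=\|z\|_E ,
$$
where the strict inequality is due to the change of sign. Hence $Q(|z|)<Q(z)$. On the other hand, choose the sign so that $\xi=(|z|\pm z)/2$ vanishes at $T$. Then $\xi\in E_0$ and $Q(|z|)=4Q(\xi)+Q(z)\ge Q(z)$, a contradiction.
\end{proof}

\begin{remark}
These Lagrangians have no local maximizers, because $Q$ is a compact perturbation of $\|\cdot\|_E^2$. So for $L=\frac12v^2-U(y)$, only constants satisfy the hypotheses of \cite[Theorem~4.2]{LT}.
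\end{remark}

\begin{theorem}[Convex Lagrangians]\label{convex}
Let $L\in C^2(\R^{2d})$ be autonomous and convex, with $L_{vv}>0$. An extremal is constant if it is of class $C^2$, or if it is of class $C^1$ and $\alpha\le1/2$. For each $\alpha>1/2$ and each $d$, some such Lagrangian has a nonconstant global minimizer of class $C^1$.
\end{theorem}

\begin{proof}
Under either hypothesis, $v(x)-v(T)=o((T-x)^\alpha)$. Indeed, if $y\in C^2$, then $v$ is $C^1$ near $T$. If $y\in C^1$, approximate $y'$ uniformly by smooth functions and use the boundedness of ${_0J}_x^{1-\alpha}:L_\infty\to C^{0,1-\alpha}$. This gives $v(x)-v(T)=o((T-x)^{1-\alpha})$, which suffices when $\alpha\le1/2$.

It follows that $p(x)-p(T)=o((T-x)^\alpha)$. But \eqref{EL} gives $p(x)=-(q(T)+o(1))(T-x)^\alpha/\Gamma(1+\alpha)$. Therefore $p(T)=q(T)=0$, and $L(y(T),v(T))=\min L$. By Lemma~\ref{reg} and $v(0)=0$,
$$
L(y(T),v(T))-L(y_0,0)=\int_0^T\big(q\cdot Iv'-I^*q\cdot v'\big)dx=0 .
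$$
So $L(y_0,0)=\min L$ as well. Convexity and \eqref{EL} now give
$$
\int_0^TL(y,v)\,dx\le TL(y_0,0)+\int_0^T(q\cdot Iv+p\cdot v)\,dx=T\min L .
$$
Thus $L_v(y,v)\equiv0=L_v(y_0,0)$. By \eqref{inv}, $|v|\le C\,I|v|$, and iteration gives $v=0$.

For $\alpha>1/2$, take $L=\frac12(v-T^\alpha)^2+\Gamma(1+\alpha)y$ and $v=T^\alpha-(T-x)^\alpha$. Then \eqref{EL} holds, so $y=Iv$ is a global minimizer by convexity. Since $v(0)=0$ and $v'\in L_2$, the derivative $y'=Iv'$ is continuous. For $d>1$, add the kinetic energy of the other coordinates.
\end{proof}

\section{A Planar System with a $C^1$ Minimizer}\label{s4}

Theorem~\ref{mech} cannot be extended to any other pair $(d,\alpha)$.

\begin{theorem}[Sharpness in the dimension and the order]\label{planar}
Let $d\ge2$ and $1/2<\alpha<1$. There are $U\in C^\infty(\R^d)$ and a nonconstant $y\in C^1([0,T])$ such that, for $L=\frac12|v|^2-U(y)$,
$$
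J[y+\eta]\ge J[y]+c\|\eta\|_E^2
$$
for all admissible $\eta$ with $\eta(0)=\eta(T)=0$ and $\|\eta\|_\infty$ small.
\end{theorem}

It suffices to treat $d=2$, since $U$ may be independent of the other coordinates. By rescaling $x$, it also suffices to treat one value of $T$.

We first construct the trajectory and then fit a potential to it. The first coordinate makes two sharp turns, near $x=1$ and $x=2$. The second makes a steep monotone step at each turn, which removes the instability found in Theorem~\ref{mech}. A narrow valley in the potential then controls the normal variations.

For $x,t>0$, let
$$
G(x,t)=\frac1{\Gamma(\alpha)^2}\int_0^{\min(x,t)}(x-s)^{\alpha-1}(t-s)^{\alpha-1}ds,\qquad
Gf(x)=\int_0^\infty G(x,t)f(t)\,dt .
$$
This is the Green function of $\Lambda$ on the half-line \cite{Ray}. If $f$ is supported in $[0,T]$, then $Gf=II^*f$ on $[0,T]$.

\begin{lemma}\label{green}
Let $1/2<\alpha<1$.
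\begin{enumerate}
\item[(a)] One has $0\le G(x,t)\le Ct^{2\alpha-1}$. For $P\in C_c^\infty(]0,\infty[)$, one has $G\Lambda P=P$ and $\int_0^\infty t^{\alpha-1}\Lambda P\,dt=0$.
\item[(b)] For some $c_0>0$, the function $G(x,t)+c_0|x-t|^{2\alpha-1}$ is smooth on $]0,\infty[^2$.
\item[(c)] For $0<t_1<t_2$, let $u_{t_1,t_2}(x)=t_2^{1-\alpha}G(x,t_2)-t_1^{1-\alpha}G(x,t_1)$. Its derivative is negative on $]0,t_1[$, positive on $]t_1,t_2[$ and negative on $]t_2,\infty[$. The function is positive on $]t_2,\infty[$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The integrand is at most $(\min(x,t)-s)^{2\alpha-2}$, which gives the bound. The operator $\Lambda$ is the product of the right and left derivatives on $\R$, whose symbols are $(\mp i\xi)^\alpha$. So the right integral of $\Lambda P$, taken with $T=\infty$, equals $DP$. Apply $I$ to this identity, or evaluate it at $0$.

(b) Put $e=|x-t|/2$, $\mu=(x+t)/2$ and $B(\sigma,e)=(\sigma^2-e^2)^{\alpha-1}-\sigma^{2\alpha-2}$. Then
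$$
\Gamma(\alpha)^2G=\int_e^\mu(\sigma^2-e^2)^{\alpha-1}d\sigma
=\frac{\mu^{2\alpha-1}}{2\alpha-1}-\int_\mu^\infty B(\sigma,e)\,d\sigma
-e^{2\alpha-1}\Big(\frac1{2\alpha-1}-\int_1^\infty B(\sigma,1)\,d\sigma\Big).
$$
The first two terms are smooth. The last bracket is positive, because $B(\sigma,1)<(\sigma-1)^{2\alpha-2}-\sigma^{2\alpha-2}$ and the right-hand side has integral $1/(2\alpha-1)$.

(c) The function $\Gamma(\alpha)^2t^{1-\alpha}G(x,t)$ equals
$$
x^\alpha\int_0^1(1-s)^{\alpha-1}(1-xs/t)^{\alpha-1}ds\quad(x<t),\qquad
t\int_0^1(1-s)^{\alpha-1}(x-ts)^{\alpha-1}ds\quad(x>t).
$$
The $x$-derivative of the first expression is positive and strictly decreasing in $t$, as its power series in $x/t$ shows. The second expression is strictly increasing in $t$, and its $x$-derivative is negative and strictly decreasing in $t$. All the claims follow.
\end{proof}

Fix smooth, even, nonnegative functions $\varphi$ and $\rho$ of integral $1$. We require that $\varphi$ be supported in $[-1,1]$, that $\rho$ be positive exactly on $]-2,2[$, and that $\int_{-1}^1\rho>0.9$. Let $A=|X|^{2\alpha-1}*\varphi$ and $S(X)=\int_{-\infty}^X\rho$. With $s_1=-1$, $s_2=2^{1-\alpha}$ and a parameter $M>0$, define for $j=1,2$
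$$
Y_j=\big(-c_0s_jA,\ (-1)^{j-1}MS\big),\qquad F_j=\big(s_j\varphi',\ (-1)^{j-1}M\Lambda\rho\big).
$$
The function $A$ is even, has $A'>0$ on $[1,\infty[$, and tends to infinity. The function $S$ has $S'>0$ on $]-2,2[$ and is constant on each side of this interval. Hence $Y_j$ is injective and $Y_j'$ never vanishes. These curves are the models of the two turns.

\begin{lemma}\label{model}
If $M$ is large, every continuous $\psi\in H^\alpha_{\rm loc}(\R)$ with $\psi(0)=0$ satisfies
$$
[\psi Y_j']^2\ge\int_{-2}^2\psi^2\,Y_j'\cdot F_j\,dX,\qquad j=1,2,
$$
with equality only if $\psi=0$ on $[-2,2]$.
\end{lemma}

\begin{proof}
Expanding the square gives the ground state identity
$$
[\psi\rho]^2-\int\psi^2\rho\,\Lambda\rho=c_\alpha\iint\frac{(\psi(X)-\psi(X'))^2\rho(X)\rho(X')}{|X-X'|^{1+2\alpha}}\,dX\,dX'=:R .
$$
Discard the first component of $\psi Y_j'$ in the seminorm. The difference of the two sides in the lemma is then at least $M^2R-C\max_{[-1,1]}\psi^2$, with $C$ independent of $M$. Since $\alpha>1/2$, $\psi(0)=0$ and $\min_{[-1,1]}\rho>0$, the Sobolev embedding gives $\max_{[-1,1]}\psi^2\le CR$. So the difference is at least $R$ for large $M$. Finally, $R=0$ forces $\psi=0$ on $[-2,2]$.
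\end{proof}

Fix such an $M$. For small $\delta>0$, put
$$
h=M\delta^{2\alpha-1},\qquad r(x)=\min(|x-1|,|x-2|),\qquad
P(x)=S\Big(\frac{x-1}\delta\Big)-S\Big(\frac{x-2}\delta\Big),
$$
and $\varphi_\delta=\delta^{-1}\varphi(\cdot/\delta)$. In the rest of the construction, constants do not depend on $\delta$.

Choose $g\in C_c^\infty(]3,4[)$ with $\int t^{\alpha-1}g=1$. For $\varepsilon<1/4$, choose $\chi\in C_c^\infty(]0,\infty[)$ with $0\le\chi\le1$ and $\chi=1$ on $[\varepsilon,1/\varepsilon]$. Set
$$
\beta=\int_0^\infty t^{\alpha-1}(1-\chi)\Lambda P\,dt,\qquad \gamma=(1-\chi)\Lambda P-\beta g .
$$
For $t\ge0$ outside $[1/4,3]$, the function $\Lambda P$ and its derivatives are $O((1+t)^{-1-2\alpha})$, uniformly in $\delta$. By Lemma~\ref{green}(a), we can therefore fix $\varepsilon$ and $\chi$ so that $|G\gamma|\le1/4$ for all small $\delta$. Let $K\subset\,]0,\infty[$ be a compact interval containing the support of $\chi$, and fix $T>\max K$. The same decay shows that the right integral of $\gamma$ is bounded in $C^1([0,T])$. So $(G\gamma)'$ is bounded on $K$ by \eqref{tr}.

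Define the force $f=(f_1,f_2)$ and the trajectory $y=(y_1,y_2)$ by
$$
f_1(t)=t^{1-\alpha}\big(\varphi_\delta(t-2)-\varphi_\delta(t-1)\big),\qquad
f_2=h(\chi\Lambda P+\beta g),\qquad y=Gf .
$$
The force is smooth and supported in $K$. Since $f_2=h(\Lambda P-\gamma)$, Lemma~\ref{green}(a) gives $y_2=h(P-G\gamma)$ and $\int t^{\alpha-1}f=0$. Thus $v=I^*f$ is smooth and $v(0)=v(T)=0$. By \eqref{z}, $y\in C^1([0,T])$, and $z=y'=(z_1,z_2)$ is smooth on $]0,T]$. By scaling,
\begin{equation}\label{fb}
|f_2|\le Ch(r+\delta)^{-2\alpha},\qquad |f_2'|\le Ch(r+\delta)^{-1-2\alpha}.
\end{equation}
Moreover, Lemma~\ref{green}(b) and the formula for $y_2$ show that, as $\delta\to0$,
\begin{equation}\label{blow}
\delta^{2-2\alpha}z(j+\delta X)\to Y_j'(X),\qquad \delta^2f'(j+\delta X)\to F_j(X),
\end{equation}
locally uniformly in $X\in\R$, for $j=1,2$.

\begin{lemma}\label{emb}
For small $\delta$, the map $y$ is injective on $[0,T]$ and $z\ne0$ on $]0,T]$. Furthermore, $\|v\|_2\ge c$, and $|z_1|\ge c\,r^{2\alpha-2}$ on $K\cap\{r\ge2\delta\}$.
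\end{lemma}

\begin{proof}
The function $y_1$ is an average of the functions $u_{t_1,t_2}$ with $|t_j-j|<\delta$. So $z_1$ is negative on $]0,1-\delta]$, positive on $[1+\delta,2-\delta]$ and negative on $[2+\delta,T]$. Also, $y_1\le0$ on the first interval and $y_1>0$ on the third. On the two remaining windows $[j-\delta,j+\delta]$, we have $z_2\neq0$ by \eqref{blow}. Thus $z\ne0$ on $]0,T]$.

As $\delta\to0$, $y_1$ converges to $u_{1,2}$ uniformly on $K$, and in $C^1$ away from $1$ and $2$. Since $u_{1,2}(1)<0<u_{1,2}(2)$, the function $y_1$ is negative on the first window and positive on the second. We also get $\|v\|_2\ge c|y_1(1)|\ge c$.

By Lemma~\ref{green}(b), $|z_1|\ge cr^{2\alpha-2}-C$ for $2\delta\le r\le1/4$. This proves the lower bound for $2\delta\le r\le r_0$, with $r_0$ small and fixed. For $r\ge r_0$ it follows from the $C^1$ convergence and Lemma~\ref{green}(c).

It remains to prove injectivity. We have $y_2\le0.3h$ on the first and third intervals, and $y_2\ge0.7h$ on the second. Together with the sign and monotonicity of $y_1$, this shows that $y$ is injective outside the windows.

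Fix $N$ with $A(N)>\max_{[-1,1]}A$. By \eqref{blow}, for small $\delta$ the map $y$ is injective on each $[j-N\delta,j+N\delta]$, and the values of $y_1$ on the first window lie below $y_1(1\pm N\delta)$. By the monotonicity and signs above, they lie below every value of $y_1$ outside $[1-N\delta,1+N\delta]$. In the same way, the values on the second window lie above every value outside $[2-N\delta,2+N\delta]$. Hence $y$ is injective.
\end{proof}

Call $\eta\in E$ \emph{tangential} if $\eta(x)$ is a multiple of $z(x)$ for all $x\in\,]0,T]$. Put
$$
\Omega=\frac{z\cdot f'}{|z|^2},\qquad
Q_0(\eta,\xi)=\int_0^T\big(D\eta\cdot D\xi-\Omega\,\eta\cdot\xi\big)dx .
$$

\begin{lemma}\label{tang}
For small $\delta$, one has $Q_0(\eta)>0$ for every nonzero tangential $\eta\in E_0$.
\end{lemma}

\begin{proof}
We first claim that $Q_0(\zeta)\ge c\|\zeta\|_E^2$ for small $\delta$ and all tangential $\zeta\in E$ with $\zeta(1)=\zeta(2)=0$. Such a $\zeta$ satisfies
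\begin{equation}\label{hol}
|\zeta|\le C\|\zeta\|_E\,r^{\alpha-1/2}.
\end{equation}
If the claim fails, there are a sequence $\delta\to0$ and such functions $\zeta$ with $\|\zeta\|_E=1$ and $\liminf\int\Omega|\zeta|^2\ge1$.

On $K\cap\{r\ge2\delta\}$ we have $f_1'=0$ and $|z_2|\le Ch$. There, \eqref{fb}, \eqref{hol} and Lemma~\ref{emb} give
$$
|\Omega|\,|\zeta|^2\le Ch^2\,r^{-1-2\alpha}\,r^{4-4\alpha}\,r^{2\alpha-1}\le C(\delta/r)^{4\alpha-2}.
$$
The contribution of this set tends to zero by dominated convergence.

The functions $\delta^{1/2-\alpha}\zeta(j+\delta X)$ are uniformly H\"older continuous and vanish at $X=0$. By \eqref{blow}, a subsequence converges locally uniformly to $\psi_jY_j'$, with $\psi_j$ continuous and $\psi_j(0)=0$. This rescaling preserves the seminorm. Lemma~\ref{gag} and Fatou's lemma, applied on disjoint squares centred at $(1,1)$ and $(2,2)$, give $\sum_j[\psi_jY_j']^2\le1$. In particular $\psi_j\in H^\alpha_{\rm loc}$. Using \eqref{blow} on $\{r\le2\delta\}$, and then Lemma~\ref{model}, we obtain
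$$
1\le\sum_j\int_{-2}^2\psi_j^2\,Y_j'\cdot F_j\le\sum_j[\psi_jY_j']^2\le1 .
$$
So equality holds in Lemma~\ref{model} for both $j$. Then both integrals vanish, which is absurd. This proves the claim.

Now let $\eta$ be any tangential function. Write $\eta=\lambda z+\mu(x-T)z+\zeta$, choosing the scalars $\lambda,\mu$ so that $\zeta(1)=\zeta(2)=0$. For tangential $\xi$ we have $f'\cdot\xi=\Omega z\cdot\xi$. Lemma~\ref{sym} therefore gives $Q_0(z,\xi)=0$ and $Q_0((x-T)z,\xi)=2\alpha\int f\cdot\xi$. Consequently,
$$
Q_0(\eta)=\alpha(2\alpha-1)\|v\|_2^2\,\mu^2+4\alpha\mu\int_0^Tf\cdot\zeta+Q_0(\zeta).
$$
By \eqref{fb}, \eqref{hol} and the form of $f_1$, we have $|\int f\cdot\zeta|\le C\delta^{\alpha-1/2}\|\zeta\|_E$. Hence $Q_0(\eta)\ge c(\mu^2+\|\zeta\|_E^2)$ for small $\delta$. The right-hand side vanishes only if $\eta=\lambda z$. In that case $\eta(T)=0$ forces $\lambda=0$, since $z(T)\ne0$.
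\end{proof}

\begin{proof}[Proof of Theorem~\ref{planar}]
Fix $\delta$ as in Lemmas~\ref{emb} and \ref{tang}, and let $\nu$ be a unit normal to the curve $y$. Over each compact subinterval of $]0,T[$, the map $(s,n)\mapsto y(s)+n\nu(s)$ gives coordinates on a thin tube that meets the curve only at $n=0$. In a tube over a neighbourhood of $K$, set
$$
U_0=\omega(n)\Big(\int_0^sf\cdot z\,dt+n\,f(s)\cdot\nu(s)\Big),
$$
where $\omega$ is a cutoff equal to $1$ near $0$. Since $\int_0^Tf\cdot z=\int_0^Tv\cdot v'=0$, this function vanishes for $s\notin K$. It extends by zero to a smooth function on $\R^2$, and $\nabla U_0(y)=f$ on $[0,T]$. Differentiation gives $\nabla^2U_0(y)z=f'$. So $\nabla^2U_0(y)\eta\cdot\eta=\Omega|\eta|^2$ for tangential $\eta$.

Next, exhaust $]0,T[$ by compact intervals. In a tube over each of them, multiply $n^2$ by a nonnegative cutoff, and add these functions with rapidly decreasing positive coefficients. This gives $\Theta\in C^\infty(\R^2)$ with $\nabla\Theta(y)=0$ and $\nabla^2\Theta(y)=\theta\,\nu\otimes\nu$, where $\theta>0$ on $]0,T[$. For $U=U_0-N\Theta$, the function $y$ satisfies \eqref{EL}, and the second variation is
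$$
Q_N(\eta)=\|\eta\|_E^2-\int_0^T\nabla^2U_0(y)\eta\cdot\eta+N\int_0^T\theta\,(\eta\cdot\nu)^2 .
$$

Some $Q_N$ is coercive on $E_0$. Otherwise there are unit vectors $\eta_N\in E_0$ with $Q_N(\eta_N)\le1/N$. A subsequence converges weakly and uniformly to some $\eta\in E_0$. This limit is tangential and satisfies $\int\Omega|\eta|^2\ge1\ge\|\eta\|_E^2$, contrary to Lemma~\ref{tang}.

For a coercive $Q_N$, Taylor's formula gives $J[y+\eta]-J[y]=\frac12Q_N(\eta)+o(1)\|\eta\|_2^2$ as $\|\eta\|_\infty\to0$. The theorem follows.
\end{proof}

\section{General Lagrangians}\label{s5}

The next theorem needs neither minimality nor convexity. Its analyticity hypothesis holds automatically when $L$ is autonomous.

\begin{theorem}[The order of an extremal at the initial point]\label{never}
Let $L\in C^2([0,T]\times\R^{2d})$. Suppose that, for $x\in[0,T]$, the matrix $L_{vv}(x,y_0,0)$ is invertible and the functions $L_y(x,y_0,0)$ and $L_v(x,y_0,0)$ are real analytic. Then for every nonconstant extremal there are an integer $m\ge0$ and a vector $e\ne0$ such that
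$$
y(x)=y_0+e\,x^{m+\alpha}+o(x^{m+\alpha})\qquad(x\to0^+).
$$
In particular, $y\notin C^\infty([0,T])$.
\end{theorem}

We use the Mellin transform $\hat g(s)=\int_0^\infty g(x)x^{s-1}dx$ and the norms
$$
\|g\|_{(\tau)}^2=\int_0^\infty|g|^2x^{-2\tau-1}dx=\frac1{2\pi}\int_\R|\hat g(-\tau+i\sigma)|^2d\sigma .
$$
Put $\mu(s)=\Gamma(s+1)/\Gamma(s+1+\alpha)$, and let
$$
\mathcal Tg(x)=x^{-\alpha}Ig(x)=\frac1{\Gamma(\alpha)}\int_0^1(1-t)^{\alpha-1}g(xt)\,dt,\qquad x>0 .
$$
By Fubini's theorem and Minkowski's inequality, if $\|g\|_{(\tau)}<\infty$ and $\tau>-1$, then
\begin{equation}\label{mink}
\widehat{\mathcal Tg}(s)=\mu(-s)\hat g(s)\quad(\operatorname{Re}s=-\tau),\qquad
\|\mathcal Tg\|_{(\tau)}\le\mu(\tau)\|g\|_{(\tau)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{never}]
Take $y_0=0$. It suffices to show that $v=e'x^m+o(x^m)$ with $e'\ne0$, and we may suppose that $v(0)=0$. Let $x_0=\inf\{x:v(x)\ne0\}<T$. Translate $x_0$ to the origin, so that the interval becomes $[-x_0,T_1]$.

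The functions $P=p-L_v(x,0,0)$ and $R=q-L_y(x,0,0)$ vanish for $x\le0$, and $|R|\le C(|y|+|v|)$. As $x\to0^+$,
\begin{equation}\label{Pv}
P=L_{vv}(0,0,0)v+o(|v|)+O(|y|),\qquad\text{so}\qquad |v|\le C(|P|+|y|).
\end{equation}
Equation \eqref{EL} becomes $P=a-I^*R$, where $a=-L_v(\cdot,0,0)-I^*L_y(\cdot,0,0)$ is bounded. The substitution $t=x+s(T_1-x)$ in the integral shows that $a$ is analytic near $0$.

\emph{Step 1: either the conclusion holds, or $v$ vanishes to infinite order.} Suppose that $v=O(x^\gamma)$, with $\gamma\ge0$ and $\gamma+\alpha$ not an integer. Then $y=O(x^{\gamma+\alpha})$ and $R=O(x^\gamma)$. Let $k$ be the integer part of $\gamma+\alpha$.

In $I^*R(x)$, the region $t<2|x|$ contributes $O(|x|^{\gamma+\alpha})$. For $t>2|x|$, expand $(t-x)^{\alpha-1}$ in $x$ up to degree $k$. The remainder is $O(|x|^{k+1}t^{\alpha-k-2})$, and it contributes $O(|x|^{\gamma+\alpha})$. Extending the integrals in the $k+1$ coefficients down to $t=0$ makes an error of the same order. Hence, on both sides of $0$,
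$$
P(x)=\Pi(x)+O(|x|^{\gamma+\alpha}),
$$
where $\Pi$ is a polynomial of degree at most $k$.

If $\Pi\ne0$, then $x_0=0$, because $P$ vanishes on $[-x_0,0]$. The lowest term of $\Pi$ and \eqref{Pv} then give the conclusion. If $\Pi=0$, then $v=O(x^{\gamma+\alpha})$. Iterating from $\gamma=0$, and lowering $\gamma$ slightly when needed, proves the alternative.

\emph{Step 2: infinite order is impossible.} Suppose that $v$ vanishes to infinite order. Then so do $y$, $P$ and $R$. Restrict all functions to $[0,T_1]$ and extend them by zero. The transforms $\hat P$ and $\hat R$ are entire, and
\begin{equation}\label{mel}
\hat P(s)=\hat a(s)-\frac{\Gamma(s)}{\Gamma(s+\alpha)}\hat R(s+\alpha)
\end{equation}
for $\operatorname{Re}s>0$, hence everywhere by meromorphic continuation. We use this identity on the line $\operatorname{Re}s=-\tau$, where $\tau=n+1/2$ and $n$ is a large integer.

On this line, the continuation of $\hat a$ is the Mellin transform of $a-a_n$, where $a_n$ is the Taylor polynomial of degree $n$. Choose $\delta>0$ so small that the inequality in \eqref{Pv} holds on $[0,\delta]$, and that the Taylor series represents $a$ there, with $k$-th coefficient $O((2\delta)^{-k})$. Then $|a-a_n|\le C(x/\delta)^{n+1}$ for $x\le\delta$, and $|a-a_n|\le C(x/\delta)^n$ for $x\ge\delta$. Therefore $\|a-a_n\|_{(\tau)}\le C\delta^{-\tau}$, with $C$ independent of $n$.

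On the same line, $|\sin\pi(s+\alpha)|\le\cosh(\pi\operatorname{Im}s)=|\sin\pi s|$. The reflection formula and the beta integral give
$$
\Big|\frac{\Gamma(s)}{\Gamma(s+\alpha)}\Big|\le\Big|\frac{\Gamma(1-s-\alpha)}{\Gamma(1-s)}\Big|\le\mu(\tau-\alpha).
$$
So \eqref{mel} and \eqref{mink} yield
$$
\|P\|_{(\tau)}\le C\delta^{-\tau}+T_1^\alpha\mu(\tau-\alpha)\|R\|_{(\tau)},\qquad
\|y\|_{(\tau)}\le T_1^\alpha\mu(\tau)\|v\|_{(\tau)} .
$$
Since $\mu(\tau)\to0$ and $v$ is bounded,
$$
\|v\|_{(\tau)}\le C\big(\|P\|_{(\tau)}+\|y\|_{(\tau)}+\delta^{-\tau}\big)\le C\delta^{-\tau}+o(1)\|v\|_{(\tau)} .
$$
The norms are finite, so $\|v\|_{(\tau)}\le C\delta^{-\tau}$ for all large $n$. This forces $v=0$ on $[0,\delta]$, contrary to the choice of $x_0$.
\end{proof}

\begin{remark}
Analyticity cannot be weakened to smoothness. The Lagrangian $(v-e^{-1/x})^2$ has the nonconstant $C^\infty$ minimizer $I(e^{-1/x})$.
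\end{remark}

Finally, we show that the integer $m$ has no upper bound, even for local minimizers of scalar autonomous problems.

\begin{lemma}\label{fuchs}
Let $m\ge1$ be an integer and $b_0=1/\mu(m-1)$. Let $b$ be continuous on $]0,1]$, with $x^\alpha b(x)=b_0+O(x)$. Then the solutions $w\in L_2([0,1])$ of $w=b\,Iw$ form a space of dimension at most one.
\end{lemma}

\begin{proof}
In the half-plane $\operatorname{Re}s>-1$, the only zero of $1-b_0\mu(s)$ is the simple zero $s=m-1$. Indeed, $\mu'<0$ on the real axis. For $\operatorname{Im}s>0$, Euler's product gives
$$
\arg\mu(s)=\sum_{k\ge1}\big(\arg(s+k+\alpha)-\arg(s+k)\big)\in\,]-\pi/2,0[\,,
$$
so $\mu(s)$ is not real. Also, $\mu(s)\to0$ as $|\operatorname{Im}s|\to\infty$ in vertical strips.

Extend a solution $w$ by zero and put $g=w-b_0\mathcal Tw$. Then $|g|\le C\min(x,1)|\mathcal Tw|$ on $]0,\infty[$. Suppose that $\|w\|_{(\tau)}<\infty$, which is true for $\tau=-1/2$. By \eqref{mink}, $\|g\|_{(\tau)}$ and $\|g\|_{(\tau+1)}$ are finite, and
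$$
\hat w(s)=\frac{\hat g(s)}{1-b_0\mu(-s)} .
$$
By the Paley--Wiener theorem for strips, $\|w\|_{(\tau+1)}<\infty$ unless this quotient has a pole in $-\tau-1<\operatorname{Re}s<-\tau$. Iterating, we find that $\hat w$ has at most a simple pole at $s=1-m$, and that $\|w\|_{(m-1/2)}<\infty$ if the residue there is zero.

In that case, apply \eqref{mink} to the restriction of $w$ to a short interval $]0,\varepsilon[$. Since $b_0\mu(m-1/2)<1$, it gives $w=0$ there. Uniqueness for the Volterra equation then gives $w=0$ on $[0,1]$. So the residue is an injective linear functional on the space of solutions.
\end{proof}

\begin{theorem}[Every finite order of smoothness occurs]\label{finite}
Let $0<\alpha<1$, and let $m>2/\alpha$ be an integer. There is an autonomous $L\in C^\infty(\R^2)$ with $L_{vv}\ge1$ that has a strict local minimizer $\bar y\in C^m([0,T])$ with $\bar y(x)\sim c\,x^{m+\alpha}$ as $x\to0^+$.
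\end{theorem}

\begin{proof}
By scaling, take $T=1$. The functions $t^{\alpha-1-k}$, $0\le k\le m$, are linearly independent. So there is $f\in C_c^\infty(]1/2,1[)$ such that
$$
\bar p(x)=\frac1{\Gamma(\alpha)}\int_x^\infty(t-x)^{\alpha-1}f(t)\,dt=x^m+O(x^{m+1})\qquad(x\to0).
$$
Choose a smooth $\bar v$ on $[0,2]$ that equals $\bar p$ near $0$ and has $\bar v'>0$ on $]0,2]$. Put $\bar y=I\bar v$. Then $\bar y$ is $x^{m+\alpha}$ times a smooth positive function, and $\bar y'=I\bar v'>0$ on $]0,2]$. Extend $\bar y$ and $\bar v$ by zero to $x<0$.

Define $A$, $W$ and $F$ by the following identities on $]0,2]$:
$$
A(\bar y)=\bar p-\bar v,\qquad W'(\bar y)=-f-A'(\bar y)\bar v,\qquad F(\bar y)=\bar v .
$$
We extend $A$ and $W$ to smooth functions on $\R$ that vanish near $]-\infty,0]$, and $F$ to a smooth function on $]0,\infty[$. Each derivative of $F$ grows at most like a power at $0$. With $\theta(y)=e^{-1/y}$ for $y>0$, and the last term below read as zero for $y\le0$, the Lagrangian
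$$
L(y,v)=\tfrac12v^2+A(y)v+W(y)+N\theta(y)\big(v-F(y)\big)^2
$$
is therefore smooth, and $L_{vv}\ge1$ for $N>0$. Along $(\bar y,\bar v)$ we have $L_v=\bar p$ and $L_y=-f$ on $[0,2]$, so $\bar y$ is an extremal.

Let $\Phi(v)=J[Iv]$ and $b=F'(\bar y)=\bar v'/\bar y'$. The second variation of $\Phi$ at $\bar v$ has the form
$$
Q_N(w)=\|w\|_2^2+B(w)+2N\int_0^1\theta(\bar y)(w-b\,Iw)^2,
$$
where $B$ is a compact quadratic form independent of $N$. For large $N$ we have $Q_N(w)\ge\frac12\|w\|_2^2$ whenever $w\perp\bar v'$ in $L_2([0,1])$. Otherwise, take unit vectors $w_N\perp\bar v'$ with $Q_N(w_N)<1/2$. A weak limit $w$ solves $w=b\,Iw$, and $\bar v'$ solves the same equation. Lemma~\ref{fuchs} gives $w=0$. Then $B(w_N)\to0$ along the subsequence, a contradiction. Fix such an $N$.

The direction $\bar v'$ has to be handled separately. For small $h\in\R$, let $v_h=\bar v(\cdot-h)$ on $[0,1]$. Then $Iv_h=\bar y(\cdot-h)+O(|h|^m)$ uniformly. Along $(\bar y(\cdot-h),v_h)$, the function $L_v+I^*L_y$ vanishes for $x\ge h$ and equals $-\bar p(x-h)=O(|h|^m)$ for $0\le x<h$. Hence the gradient of $\Phi$ at $v_h$ is uniformly $O(|h|^m)$, and $\Phi(v_h)=\Phi(\bar v)+O(|h|^{m+1})$.

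Let $v$ be uniformly close to $\bar v$, with $Iv(1)=\bar y(1)$. By the implicit function theorem, $v=v_h+w$ with $w\perp\bar v'$, and with $h$ and $\|w\|_\infty$ small. Taylor's formula at $v_h$ gives
$$
\Phi(v)-\Phi(\bar v)\ge\tfrac18\|w\|_2^2-C|h|^m\|w\|_2-C|h|^{m+1}\ge\tfrac1{16}\|w\|_2^2-C|h|^{m+1}.
$$
The terminal condition gives $Iw(1)=h\bar y'(1)+o(h)$. So, by H\"older's inequality,
$$
c|h|\le|Iw(1)|\le C\|w\|_{2/\alpha}\le C\|w\|_2^\alpha .
$$
Since $\alpha(m+1)>2$, we have $|h|^{m+1}=o(\|w\|_2^2)$. Thus $\Phi(v)>\Phi(\bar v)$ unless $w=0$, in which case $h=0$ and $v=\bar v$.
\end{proof}

\section{Conclusion}\label{s6}

We determined when the $C^1$ hypothesis behind the Caputo-only Euler--Lagrange equation of \cite{LT} can hold for a nonconstant local minimizer of an autonomous $C^2$ Lagrangian with $L_{vv}>0$. For mechanical Lagrangians, this is possible exactly when $d\ge2$ and $\alpha>1/2$ (Theorems~\ref{mech} and \ref{planar}). For convex Lagrangians, it is possible exactly when $\alpha>1/2$ (Theorem~\ref{convex}). In general, every finite order of smoothness is attained, and $C^\infty$ is not (Theorems~\ref{never} and \ref{finite}). A theory meant for scalar conservative mechanics must therefore admit trajectories that behave like $x^\alpha$ at the initial time. We leave open whether the examples of Theorems~\ref{planar} and \ref{finite} can be chosen to be global minimizers.

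\end{document}
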